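# Dual Decomposition with Vanishing Proximal Terms for Nonconvex Optimization: Global Convergence and Nearly Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex problems with $I$ blocks and $m$ nonlinear coupling equality and inequality constraints. The convergence theorem of Zhai, Cui, and Tsang for dual decomposition assumes that all iterates stay near a point at which every subproblem is nondegenerate. We remove both assumptions by adding a proximal term and a rounding step. Under a uniform first-order constraint qualification and for $I\gg m$, a proximal weight of order $1/I$ gives global convergence to exact stationary points, although the subproblems remain nonconvex and are solved only locally. This order cannot be reduced for methods whose iterates are local minimizers of the subproblems. If the subproblems are solved globally, an $\varepsilon$-stationary point with objective value at most $O(m/I)$ above the optimum is found with $O\big(m\log(I/\varepsilon)(\log I+m/(I\varepsilon)^2)\big)$ solves per block. For deterministic methods, we prove a lower bound $\Omega(m/(I\varepsilon)^2)$, and a lower bound $\Omega(I/\varepsilon^2)$ if only gradients and subproblems with proximal weight at least one are used.

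**Index Terms:** Nonconvex optimization, dual decomposition, Shapley–Folkman lemma, global convergence, oracle complexity.

## I. Introduction

Many large optimization problems consist of $I$ blocks that interact only through $m\ll I$ shared constraints. Dual decomposition puts a price on each shared constraint. The blocks respond in parallel, and a master adjusts the prices. For convex problems, strong duality justifies this procedure. For nonconvex problems, the responses can jump, and there may be no price at which they satisfy the constraints.

Zhai, Cui, and Tsang [1] study primal and dual decomposition algorithms, PD-A and DD-A, that use stationary points of nonconvex subproblems and admit nonlinear equality constraints. Their convergence theorems [1, Theorems 2 and 4] require twice differentiable data and an interior stationary point at which the KKT Jacobian of every subproblem is invertible. They also take as a hypothesis that all iterates remain near this point, and they give no rate. For DD-A, that hypothesis can fail from every initial multiplier other than the solution's own (Theorem 3.3 below).

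One line of work obtains convergence by convexifying or augmenting the subproblems. Bertsekas [2] adds a separable proximal term that dominates the negative curvature of the Lagrangian, and Scutari et al. [3] use convex approximations. For nonlinear equality coupling, Sun and Sun [4] obtain iteration bounds between $O(\varepsilon^{-4})$ and $O(\varepsilon^{-2})$, depending on the assumptions. Recent parallel methods attain $O(\varepsilon^{-3})$ for linear coupling without rank conditions [5] and for nonconvex inequalities under a uniform Mangasarian–Fromovitz condition [6]. The bounds in [5], [6] grow with the number of blocks.

A second line uses the Shapley–Folkman lemma [7] to bound the duality gap [8] and to construct approximate solutions [9]–[12]. Smoothness reduces the gap further. Wang [9] and Bonnans et al. [10] show this for aggregative objectives, and Dey and Xu [13] show that the gap of smooth linearly coupled problems vanishes as $I\to\infty$. These results control objective error and constraint violation down to a level set by the nonconvexity. They do not give convergence to exact stationary points for fixed $I$.

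We show that, with many blocks, rounding can replace almost all of the convexification. The contributions are as follows.

1) We introduce a Rounded Dual Decomposition Method and Algorithm (RDD-M and RDD-A). With proximal weight $O(1/I)$ and local subproblem solves, every limit point is stationary, from any initial point (Theorem 1). No second-order condition or confinement hypothesis is used.

2) We bound the cost of finding an $\varepsilon$-stationary point (Theorem 2). For fixed $m$ and up to logarithms, it is $1+(I\varepsilon)^{-2}$ solves per block with a global subproblem solver, and $\sqrt I\,\varepsilon^{-2}$ rounds with a local one.

3) We prove that the first bound is optimal up to logarithms for fixed $m$, that convexified methods need $\Omega(I\varepsilon^{-2})$ rounds, and that the order $1/I$ of the weight is sharp (Theorem 3).

Several ingredients are borrowed. The proximal recentering is from [2], and accuracy certificates for cutting-plane methods are from [14]. Cutting planes are combined with Shapley–Folkman rounding in [9], and variance estimates for rounding appear in [10], [13]. Our finishing phase accumulates quadratic terms as in the Borwein–Preiss principle [15] and recursive regularization [16]. The lower bounds adapt the chain function of [17] and the treatment of proximal oracles in [18]. The new step is to show that rounding costs only $O(1/I)$ times the squared length of the current step, so that a proximal term of that size pays for it.

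Section II collects preliminaries. Section III presents the method, the algorithm, and their analysis. Sections IV–VII contain lower bounds, comparisons, an extension to coupling variables, and examples. Section VIII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\operatorname{Proj}$ is Euclidean projection. For a vector function $c$, $\nabla c$ is the transposed Jacobian. The $j$-th coordinate of $u$ is $\langle u\rangle_j$.

**General Statements:** Unless stated otherwise, constants in $O(\cdot)$ depend only on the parameters $G,D,R,r,\kappa,M$ introduced below. They do not depend on $I$, $m$, $\varepsilon$, or the block dimensions. In one *round*, the master exchanges $O(m)$ numbers with each block. The master's arithmetic is not counted.

## II. Preliminaries

Consider minimizing $f(x)$ subject to $g(x)\preceq0$, $h(x)=0$, and $x\in X$, where $X$ is closed and convex and all functions are continuously differentiable.

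**Definition 1 (Stationary and Regular Points).** At a feasible point $x$, consider the system
$$(\mu_0\nabla f(x)+\nabla g(x)\mu+\nabla h(x)\lambda)^T(x'-x)\ge0\quad\forall x'\in X,\qquad \mu\succeq0,\quad \mu^Tg(x)=0.$$
The point is *stationary* if the system has a solution with $\mu_0=1$. It is *regular* if the only solution with $\mu_0=0$ is $(\mu,\lambda)=0$.

These are the notions used in [1]. Regular local minimizers are stationary. We also use two classical facts.

* **Grünbaum's inequality [19].** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
* **Robinson's error bound [20].** If $X$ is compact and convex and all points of the nonempty set $S=\{x\in X:g(x)\preceq0\}$ are regular, then $\operatorname{dist}(x,S)\le C\|[g(x)]_+\|$ on $X$ for some $C$. The bound in [20] is local and extends to $X$ by compactness.

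## III. Rounded Dual Decomposition

### A. Problem Formulation

We study the problem of [1, Section V]:
$$\mathcal P:\quad \min_x\ f(x)\triangleq\sum_{i=1}^If_i(x_i)\quad\text{s.t.}\quad c(x)\triangleq\sum_{i=1}^Ic_i(x_i)\in K,\qquad x_i\in S_i,\ i=1,\dots,I.$$
Here $S_i\triangleq\{x_i\in X_i:g_i(x_i)\preceq0\}\subseteq\mathbb R^{n_i}$ and $K\triangleq\mathbb R_-^{m'}\times\{0\}^{m-m'}$, with $m\ge1$. Thus $c$ collects the coupling inequalities and equalities. Let $S\triangleq\prod_iS_i$, and let $f^*$ be the optimal value.

**Assumption 1.** There are $G,D\ge1$ such that:

1) Each $X_i$ is compact and convex, with diameter at most $D$.
2) The functions $f_i,c_i,g_i$ are continuously differentiable near $X_i$, with Lipschitz gradients on $X_i$. On $X_i$, the quantities $\|c_i\|$, $\|\nabla f_i\|$, $\|\nabla c_i\|$ and the Lipschitz constants of $\nabla f_i,\nabla c_i$ are at most $G$.
3) All points of each $S_i$ are regular for the constraints defining $S_i$.
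4) $\mathcal P$ has a feasible point $x^\circ$.

For $R\ge1$, put $K^\circ\triangleq\mathbb R_+^{m'}\times\mathbb R^{m-m'}$ and $\Lambda\triangleq\{\lambda\in K^\circ:\|\lambda\|\le R\}$. Then $\max_{\lambda\in\Lambda}\lambda^Tu=R\operatorname{dist}(u,K)$. Define
$$L_i\triangleq f_i+\lambda^Tc_i,\qquad L\triangleq\sum_iL_i,\qquad q(\lambda)\triangleq\min_SL(\cdot,\lambda),\qquad q^*\triangleq\max_\Lambda q\le f^*.$$
Gradients of Lagrangians are taken in $x$. For $\lambda\in\Lambda$, the number $\ell\triangleq G(1+R)$ bounds both $\|\nabla L_i\|$ and the Lipschitz constant of $\nabla L_i$.

**Definition 2 ($\varepsilon$-Stationarity).** For $(x,\lambda)\in S\times K^\circ$, let
$$\chi(x,\lambda)^2\triangleq16\ell\max_{x'\in S}\big\{-\nabla L(x,\lambda)^T(x'-x)-4\ell\|x'-x\|^2\big\},$$
$$\omega(x,\lambda)\triangleq\|\lambda-\operatorname{Proj}_{K^\circ}(\lambda+c(x))\|.$$
The pair is *$\varepsilon$-stationary* if $\chi\le\varepsilon$ and $\omega\le\sqrt I\,\varepsilon$.

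The quantity $\chi$ is the proximal-gradient measure of [21]. It equals $\|\nabla L\|$ when $x-\nabla L/(8\ell)\in S$, and it splits over blocks as $\chi^2=\sum_i\chi_i^2$. The quantity $\omega$ measures feasibility and complementarity. The factor $\sqrt I$ is the scale of $\|\nabla c\|$. If $\chi=\omega=0$, then $x$ is stationary.

**Assumption 2 (Uniform Regularity).** There are $r,\kappa\in(0,1]$ and $M\ge1$ with
$$R\ge\max\{2(GD+1)/r,\ (G+1)/\sqrt\kappa+2\}$$
and the following property. Suppose $(x,\lambda)\in S\times\Lambda$ satisfies
$$\chi(x,\lambda)\le r,\qquad \operatorname{dist}(c(x),K)\le rI,\qquad \lambda^Tc(x)\ge-rI,\tag{1}$$
$$L(x,\lambda)\le q(\lambda)+rI.\tag{2}$$
Then there are subspaces $\mathcal T_i\subseteq\mathbb R^{n_i}$, with orthogonal projectors $\Pi_i$, such that
$$\operatorname{dist}(x_i+d_i,S_i)\le M\|d_i\|^2\quad\forall d_i\in\mathcal T_i,\qquad \sum_i\|\Pi_i\nabla c_i(x_i)\xi\|^2\ge\kappa I\|\xi\|^2\tag{3}$$
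for all $\xi$ supported on $\mathcal A(x)\triangleq\{j:\langle c(x)\rangle_j\ge-rI\}$.

For local subproblem solvers we use a stronger version.

**Assumption 2′.** Assumption 2 holds with the premise (2) omitted.

Condition (3) is a quantitative linear independence condition. It says that the blocks can share the work of changing the nearly active constraints. One may take $\mathcal T_i=\mathbb R^{n_i}$ when $x_i$ is at distance at least $1/M$ from the boundary of $S_i$, and $\mathcal T_i=\{0\}$ is always allowed. Hessians, uniqueness of minimizers, and strict complementarity play no role. Section VII gives examples.

### B. RDD-M and Its Theoretical Analysis

A *proximal term* is a function $Q(x)=\sum_l\frac{\rho_l}2\|x-y^l\|^2$ with $\rho_l\ge0$ and $y^l\in S$. Its *weight* is $\bar\rho=\sum_l\rho_l$. Write $P\triangleq L+Q=\sum_iP_i$. The subproblems of RDD-M are
$$\min_{x_i\in S_i}P_i(x_i,\lambda),\qquad i=1,\dots,I.\tag{4}$$
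For $Q=0$ they are the subproblems of [1].

A *global solver* solves (4) to a prescribed objective tolerance. A *descent solver*, started at $y_i\in S_i$, returns $y_i^+\in S_i$ with
$$P_i(y_i^+,\lambda)\le P_i(x_i',\lambda)+\ell\|x_i'-y_i\|^2\qquad\forall x_i'\in S_i.\tag{5}$$
One projected gradient step achieves (5). Indeed, replace $L_i$ by its linearization at $y_i$ plus $\frac\ell2\|\cdot-y_i\|^2$. The resulting model lies between $P_i$ and $P_i+\ell\|\cdot-y_i\|^2$, and it is minimized by a projection onto $S_i$. Any monotone local method may follow this step. The point $x^\circ$ must be known when a descent solver is used, but not when a global solver is used.

Since no single response need satisfy the coupling constraints, the master looks for a mixture of responses.

**Definition 3 (Certificates).** Let $z\in S$, $\lambda\in\Lambda$, and $\eta>0$. Let $\pi=\prod_i\pi_i$ be a finitely supported product distribution on $S$ in which all but at most $m$ factors are point masses. Put $\bar c\triangleq\mathbb E_\pi c(x)$ and $v(x)\triangleq c(x)-\bar c$. The pair $(\lambda,\pi)$ is an *$\eta$-certificate for $(Q,z)$* if
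$$(\lambda'-\lambda)^T\bar c\le\eta\qquad\forall\lambda'\in\Lambda,\tag{6}$$
$$P(x,\lambda)\le P(x',\lambda)+\ell\|x'-y\|^2+\eta\qquad\forall x\in\operatorname{supp}\pi,\ x'\in S,\ y\in\{x,z,x^\circ\}.\tag{7}$$
It is *global* if (7) holds without the term $\ell\|x'-y\|^2$.

**Lemma 1.** Let Assumption 1 hold, let $\eta\in(0,1]$, and put $B\triangleq100+(GD+2RG+\bar\rho D^2)I$ and $\Gamma\triangleq mB/\eta$. An $\eta$-certificate can be computed in $O(m\log\Gamma)$ rounds in each of the following ways.

1) Each block calls a global solver once per round, with tolerance $\Gamma^{-4}/I$. The certificate is then global.
2) Each block first calls a descent solver $\Gamma^{O(m)}$ times without communication. No further calls are needed.
3) If $m=1$, the sets $S_i$ are convex, and the descent solver returns stationary points of (4), each block calls it twice per round.

*Proof:* See Appendix A.

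**Lemma 2.** Under Assumption 1, every certificate satisfies $\|v(x)\|\le2mG$ on $\operatorname{supp}\pi$. For each $\theta\in\{0,-1,+1\}$, the master can deterministically select $\hat x=\operatorname{Round}_\theta(\pi,z)\in\operatorname{supp}\pi$ such that
$$\begin{aligned}\theta=0:&\quad\|v(\hat x)\|\le G\sqrt m,\\ \theta=-1:&\quad\|v(\hat x)\|\le G\|\hat x-z\|,\\ \theta=+1:&\quad\|v(\hat x)\|^2/G^2+\|\hat x-z\|^2\le2\,\mathbb E_\pi\|x-z\|^2.\end{aligned}$$

*Proof:* The first claim holds because at most $m$ blocks are random. By independence,
$$\mathbb E\|v\|^2=\sum_i\mathbb E\|c_i-\mathbb Ec_i\|^2\le G^2\min\{m,\ \mathbb E\|x-z\|^2\}.$$
Fix the random blocks one at a time without increasing the conditional expectation of $\|v(x)\|^2+\theta G^2\|x-z\|^2$. This needs only the values $c_i(x_i)$ and $\|x_i-z_i\|^2$ on the supports, and it gives the three bounds. ∎

The next lemma is the main estimate: a rounding error $v$ costs only $O(\|v\|^2/I)$. Define
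$$C_0\triangleq\frac{6(M+4)\ell}\kappa,\qquad \rho_{\min}\triangleq\frac{32C_0G^2}I,\qquad \rho_{\max}\triangleq\frac r{2D\sqrt I}.$$
From now on, $C_1$ denotes a sufficiently large constant depending only on $G,D,R,r,\kappa,M$.

**Lemma 3.** Let Assumption 1 hold, with $I\ge C_1m$, $\bar\rho\le\rho_{\max}$, and $\eta\le I^{-2}$. Let $(\lambda,\pi)$ be an $\eta$-certificate. Suppose either that Assumption 2′ holds, or that Assumption 2 holds and the certificate is global. Then, for every $x\in\operatorname{supp}\pi$:

1) $\chi(x,\lambda)^2\le16\ell\eta+2\|\nabla Q(x)\|^2$, $\ \|\lambda\|\le R-1$, and $\omega(x,\lambda)\le\sqrt\eta+\|v(x)\|$.
2) There is $x^+\in S$ such that
$$\max_{\lambda'\in\Lambda}P(x^+,\lambda')+2\ell\|x^+-x\|^2\le P(x,\lambda)+\frac{C_0}I\|v(x)\|^2+3\eta.\tag{8}$$

*Proof:* See Appendix B.

The point $x^+$ and the subspaces $\mathcal T_i$ are used only in the analysis.

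### C. RDD-A and Its Global Convergence Analysis

**Algorithm 1: RDD-A**

1. Choose $\rho>0$, nonincreasing tolerances $\eta_k$, and $z^0\in S$. The *dual start* obtains $z^0$ by applying $\operatorname{Round}_0$ to an $\eta_0$-certificate for $(0,x^\circ)$.
2. For $k=0,1,\dots$:
   * Set $Q_k\triangleq\frac\rho2\|\cdot-z^k\|^2$.
   * Compute an $\eta_k$-certificate $(\lambda^k,\pi^k)$ for $(Q_k,z^k)$ by Lemma 1.
   * Set $z^{k+1}\triangleq\operatorname{Round}_{-1}(\pi^k,z^k)$ and $s_k\triangleq\|z^{k+1}-z^k\|$.

**Theorem 1.** Let Assumption 1 hold and let $\eta_k=I^{-2}(k+1)^{-4}$. In each of the following cases, $\sum_ks_k^2<\infty$ and every limit point of $\{z^k\}$ is a stationary point of $\mathcal P$.

1) $I\ge C_1m$, $\rho=\rho_{\min}$, and $z^0\in S$ is arbitrary. Either a descent solver is used under Assumption 2′, or a global solver is used under Assumption 2. With a global solver and the dual start, every limit point $\bar z$ also satisfies
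$$f^*\le f(\bar z)\le q^*+O(m/I).$$
2) $I$ and $m$ are arbitrary, all feasible points of $\mathcal P$ are regular, a descent solver is used, and $z^0=x^\circ$. The parameters satisfy $R\ge R_0$ and $\rho\ge\rho_0(R)$, for finite thresholds depending on the problem and on $x^\circ$.

*Proof:* See Appendix C.

Case 1 is the new regime, in which the subproblems approach those of [1] as $I$ grows. Case 2 is the classical convexifying regime of [2]. It shows that, for compact problems with Lipschitz gradients, the same algorithm converges under just the constraint qualification used in [1].

With $\rho=\rho_{\min}$, the bound on $\chi$ in Lemma 3 is of order $s_k/I$, whereas the bound on $\omega$ is of order $s_k$. The following phase removes this imbalance with $O(\log I)$ further certificates.

**Algorithm 2: Finishing Phase after Iteration $k$**

1. Set $y^0\triangleq z^k$, $y^1\triangleq z^{k+1}$, and $J\triangleq\lceil\log_2(G/(4\rho))\rceil$.
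2. For $j=1,\dots,J$:
   * Set $Q^j\triangleq\frac\rho2\sum_{l=0}^j\|\cdot-y^l\|^2$.
   * Compute a global $\eta_k$-certificate $(\nu^j,\tilde\pi^j)$ for $(Q^j,y^j)$.
   * Set $y^{j+1}\triangleq\operatorname{Round}_{+1}(\tilde\pi^j,y^j)$.
3. Return $(y^{J+1},\nu^J)$.

**Theorem 2.** Let Assumption 1 hold, $I\ge C_1m$, and $\varepsilon\in(0,1]$.

1) Let Assumption 2 hold and use a global solver. Put $\hat\varepsilon\triangleq\min\{\varepsilon,\sqrt m/I\}$. Run RDD-A from the dual start with $\rho=\rho_{\min}$ and $\eta_k=\hat\varepsilon^2/I^2$ until $s_k\le\hat\varepsilon/(8\rho)$, and then run Algorithm 2. The output $(x,\lambda)$ satisfies
$$\chi(x,\lambda)\le\varepsilon,\qquad\omega(x,\lambda)\le\varepsilon,\qquad f(x)\le f^*+O(m/I).$$
The number of rounds, and of subproblem solves per block, is
$$O\!\left(m\log\frac I\varepsilon\,\Big(\log I+\frac m{I^2\varepsilon^2}\Big)\right).\tag{9}$$
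2) Let Assumption 2′ hold and use a descent solver. With $\rho=\rho_{\max}$, $\eta_k=\varepsilon^2/I^2$, and any $z^0\in S$, RDD-A produces an $\varepsilon$-stationary pair $(z^{k+1},\lambda^k)$ within
$$O\big(m\sqrt I\,\varepsilon^{-2}\log(I/\varepsilon)\big)$$
rounds. The local work per certificate is that of Lemma 1.2 or 1.3.

*Proof:* See Appendix D.

## IV. Lower Bounds

A *decomposition algorithm* proceeds in rounds. In each round, and separately for each block, it chooses a multiplier $\lambda$, a weight $\rho\ge0$, a center $z_i\in\mathbb R^{n_i}$, and a point $x_i\in X_i$. It receives a global minimizer of $L_i(\cdot,\lambda)+\frac\rho2\|\cdot-z_i\|^2$ over $S_i$. It also receives the values and gradients of $f_i,c_i$ at that minimizer and at $x_i$. Its choices and its output pair may depend on all previous answers.

This model contains first-order methods. It also contains the algorithm of Theorem 2.1, because a sum of proximal quadratics is a single such quadratic plus a constant.

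**Theorem 3.** There is an absolute constant $c_0>0$ such that the following hold for $I\ge10m$ and $\varepsilon\in(0,1/20]$. All instances below satisfy Assumptions 1 and 2′ with absolute constants. Their block dimensions may depend on $I,m,\varepsilon$.

1) Every deterministic decomposition algorithm needs, on some instance, at least $c_0m/(I\varepsilon)^2-1$ rounds to output an $\varepsilon$-stationary pair.
2) If the algorithm uses only weights $\rho\ge1$, it needs at least $c_0I/\varepsilon^2-1$ rounds on some instance.
3) For $m=1$, there is an instance whose only stationary point is $x=0$, with multiplier $0$, and which has two further properties. First, for $\rho<1/(2I)$, every local minimizer of the first subproblem has $|x_1|=1$, whatever the multiplier and center. Second, although all subproblems are nondegenerate at the solution, the confinement hypothesis of [1, Theorem 4] fails for DD-A from every nonzero initial multiplier.

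*Proof:* See Appendix E.

## V. Comparisons

Table I summarizes the results for fixed $m$, with logarithms omitted.

**Table I: Dual decomposition for nonconvex problems.**

| Algorithm | Proximal weight | Convergence | Rounds |
|---|---|---|---|
| DD-A [1] | $0$ | Assumes nondegeneracy and confined iterates | No bound given |
| Any deterministic method using gradients and convexified subproblems | $\ge1$ | Depends on the method | $\Omega(I/\varepsilon^2)$ |
| RDD-A, descent solver | $\Theta(I^{-1/2})$ | Global | $O(\sqrt I/\varepsilon^2)$ |
| RDD-A, global solver | $\Theta(1/I)$ | Global, within $O(1/I)$ of $f^*$ | $\Theta(1+1/(I\varepsilon)^2)$ |

1) **Complexity.** For $\varepsilon\le1/I$, (9) is smaller than the lower bound for convexified methods by a factor of order $I^3$, up to logarithms. For $\varepsilon\ge1/I$ it is polylogarithmic in $I$.

2) **Assumptions.** Theorems 1.1 and 2 use compactness, uniform regularity, and $I\ge C_1m$. These replace the second-order and confinement hypotheses of [1] and are not implied by them. The results of [5], [6] also cover problems outside our assumptions.

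3) **Local work.** Bound (9) needs global solves, which are realistic for small blocks such as the univariate polynomial blocks in [1, Examples 4–6]. With a descent solver, the number of calls in Lemma 1.2 is independent of $n_i$ but exponential in $m$.

## VI. Extensions

Theorem 1.2 also applies to the problem with a coupling variable $y\in\mathcal Y$ treated in [1, Theorem 2]. Suppose its convex sets are compact, its gradients are locally Lipschitz, and all its feasible points are regular.

We use a variant of the indirect decomposition in [1]. Choose a compact convex set $\mathcal Y'$ in the domain of the data with $\mathcal Y\subset\operatorname{int}\mathcal Y'$. Give block $i$ a copy $y_i\in\mathcal Y'$, and keep $y\in\mathcal Y$ as a separate block. Treat the equations $y_i=y$ and all functional constraints as coupling constraints.

At a feasible point each $y_i$ is interior. The condition in Definition 1 for $y_i$ is therefore an equation, which determines the multiplier of $y_i=y$. Eliminating these multipliers gives the system of the original problem, for both $\mu_0=0$ and $\mu_0=1$. Hence regularity and stationarity are the same in the two formulations. RDD-A thus yields stationary points of the original problem, without requiring the subproblems at fixed $y$ to be feasible, regular, or nondegenerate.

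## VII. Examples

**Example 1 (Identical Nonconvex Blocks).** Let Assumption 1 hold with all blocks equal to $(f_1,c_1,S_1)$. Suppose $q_1\triangleq q/I$ tends to $-\infty$ as $\|\lambda\|\to\infty$ in $K^\circ$. Suppose also that, for each maximizer $\lambda^*$ of $q_1$ on $K^\circ$, every minimizer of $L_1(\cdot,\lambda^*)$ is interior to $S_1$ and has $\operatorname{rank}\nabla c_1=m$. Then Assumption 2 holds with constants independent of $I$. The minimizers may be multiple and degenerate.

Indeed, (1) and (2) give
$$q_1(\lambda)\ge f(x)/I-2r\ge q_1(\lambda^*)-(\|\lambda^*\|+2)r.$$
By (2), at least half of the $x_i$ minimize $L_1(\cdot,\lambda)$ to within $2r$. For small $r$, compactness places these points in a fixed set on which the distance to the boundary and the $m$-th singular value of $\nabla c_1$ are bounded below. Take $\mathcal T_i=\mathbb R^{n_1}$ for these blocks and $\mathcal T_i=\{0\}$ for the others, and choose $R$ last.

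**Example 2 (Quadratic Blocks with Arbitrary Nonconvex Blocks).** Let $I\ge10$, $K=\{0\}$, $p\le I/10$, and $N\triangleq I-p$. For $i>p$, let $S_i=X_i$ be the ball of radius $2$ about $0$ in $\mathbb R^m$, with $f_i=\frac12\|x_i\|^2$ and $c_i=x_i$. The first $p$ blocks are arbitrary, subject to Assumption 1.1–1.3 with $G=2$, $D=4$, and $\|c_i\|\le1$. The problem is feasible, and Assumption 2′ holds with $r=1/20$, $\kappa=1/2$, $M=1$, and $R=360$.

To check this, let $u$ be the projection of $-\lambda$ onto the ball. For $i>p$ we have $\nabla L_i^T(x_i-u)\ge\|x_i-u\|^2$. The step $(u-x_i)/(8\ell)$ then shows $\chi_i\ge\|x_i-u\|$. Hence
$$\Big\|Nu+\sum_{i\le p}c_i(x_i)\Big\|\le\|c(x)\|+\sqrt N\chi.$$
If $\chi\le1/20$ and $\|c(x)\|\le I/20$, this gives $\|u\|<1/4$. So $u=-\lambda$ and $\|x_i\|\le1$ for $i>p$, and (3) holds with $\mathcal T_i=\mathbb R^m$ for these blocks. The same inequality shows that every $\varepsilon$-stationary pair with $0\le\varepsilon\le1/20$ satisfies
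$$\Big\|\lambda-\frac1N\sum_{i\le p}c_i(x_i)\Big\|\le\varepsilon.\tag{10}$$

## VIII. Conclusion and Future Work

With many blocks, dual decomposition needs only a proximal term of order $1/I$ and a rounding step to reach exact stationary points from any starting point. For a fixed number of coupling constraints and globally solved subproblems, its deterministic complexity is $1+(I\varepsilon)^{-2}$ up to logarithms. We have not determined the exact dependence on $m$, the optimal bound for descent solvers, or whether the whole sequence converges. The practical performance of RDD-A also remains to be tested.

## Appendix

### A. Proof of Lemma 1

*1) Global solver.* Put $\delta\triangleq\Gamma^{-4}$ and $N_0\triangleq\lceil3m\ln(B/\delta)\rceil$. Since $\Gamma\ge100$, we have $N_0\le m\Gamma$. The number $B$ bounds both $2R\|c\|$ and the oscillation of $P$ on $S\times\Lambda$.

Start from $\Lambda_0=\Lambda$. For $t=1,\dots,N_0$, let $\lambda_t$ be the centroid of $\Lambda_{t-1}$, obtain a $\delta$-minimizer $x^t$ of $P(\cdot,\lambda_t)$, and set
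$$\Lambda_t=\{\lambda'\in\Lambda_{t-1}:c(x^t)^T(\lambda'-\lambda_t)\ge0\}.$$
If some $c(x^t)=0$, then $\lambda_t$ and the point mass at $x^t$ form a global certificate. Otherwise, Grünbaum's inequality gives $\operatorname{vol}\Lambda_{N_0}<(\delta/B)^m\operatorname{vol}\Lambda$.

For any $\lambda'\in\Lambda$, some point of $(1-\delta/B)\lambda'+(\delta/B)\Lambda$ is therefore cut off at some step $t$. This implies $c(x^t)^T(\lambda'-\lambda_t)\le\delta$. Let $V\triangleq\max_tP(x^t,\lambda_t)$, and let $\lambda$ be a $\lambda_t$ attaining this maximum. We have shown that $\min_tP(x^t,\lambda')\le V+\delta$ on $\Lambda$. By the minimax theorem, there is a probability vector $w$ with
$$\sum_tw_tP(x^t,\lambda')\le V+\delta\qquad\forall\lambda'\in\Lambda.$$

Since $V\le\min_SP(\cdot,\lambda)+\delta$, the numbers $e_t\triangleq P(x^t,\lambda)-V+\delta$ satisfy
$$e_t\ge P(x^t,\lambda)-\min_SP(\cdot,\lambda)\ge0,\qquad\sum_tw_te_t\le2\delta.$$
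Discard the indices with $e_t>\eta/N_0$, whose total weight is at most $2N_0\delta/\eta<1$, and renormalize $w$. Each average of $P(\cdot,\lambda')$ changes by at most $2N_0\delta B/\eta\le2\Gamma^{-2}$. The average at $\lambda$ remains at least $V-\delta$. Thus $\bar c\triangleq\sum_tw_tc(x^t)$ satisfies $(\lambda'-\lambda)^T\bar c\le2\delta+2\Gamma^{-2}\le\eta$, which is (6).

Over the retained indices, take a vertex of the nonempty polytope
$$\Big\{(w_{it})\ge0:\ \sum_tw_{it}=1\ \ \forall i,\quad\sum_{i,t}w_{it}c_i(x_i^t)=\bar c\Big\}.$$
It has at most $I+m$ positive entries, so at most $m$ blocks have more than one. Let $\pi_i$ give mass $w_{it}$ to $x_i^t$. Blockwise suboptimalities are nonnegative, so each $x\in\operatorname{supp}\pi$ satisfies
$$P(x,\lambda)-\min_SP(\cdot,\lambda)\le\sum_{t\text{ retained}}e_t\le\eta.$$

*2) Descent solver.* Put $\delta'\triangleq\eta/(2(1+2G)I)$, and fix a $\delta'$-net of $\Lambda$ with $\Gamma^{O(m)}$ points. Block $i$ builds a table $W_i$, initially $\{z_i,x_i^\circ\}$. For each table entry and each net point $\lambda$, it runs the solver once from that entry. It adds the output if this lowers $\min_{W_i}P_i(\cdot,\lambda)$ by more than $\delta'$. Each net point causes at most $B/\delta'$ additions, so the process ends after $\Gamma^{O(m)}$ calls.

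Since $P_i$ is $G$-Lipschitz in $\lambda$, (5) gives
$$\min_{W_i}P_i(\cdot,\lambda)\le P_i(x_i',\lambda)+\ell\|x_i'-y_i\|^2+\frac\eta{2I}$$
for all $\lambda\in\Lambda$, $y_i\in W_i$, and $x_i'\in S_i$. Apply part 1 with $\prod_iW_i$ in place of $S$ and with tolerance $\eta/2$. Summing the last inequality over $i$ gives (7).

*3) One constraint.* At $\lambda$, each block keeps the better of the stationary points reached from $z_i$ and $x_i^\circ$. Call the result $x(\lambda)$. Its components satisfy the blockwise form of (7) with zero error. For $y=z$ and $y=x^\circ$ this is (5). For $y=x$ it follows from stationarity and the convexity of $S_i$ and of $P_i+\frac\ell2\|\cdot\|^2$.

If $c(x(\lambda))\le0$ at the left endpoint of $\Lambda$, or $c(x(\lambda))\ge0$ at the right endpoint, use the corresponding point mass. Otherwise, bisection finds $\lambda^-,\lambda^+$ within $\eta/(2GI)$ of each other with $c(x(\lambda^-))\ge0\ge c(x(\lambda^+))$. Mix the two responses so that $\bar c=0$, and pass to a vertex as in part 1. Then (6) holds, and (7) holds at $\lambda^-$ by Lipschitz continuity in $\lambda$. ∎

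### B. Proof of Lemma 3

Write $v=v(x)$. The weight bound gives $\bar\rho\le\ell$, $\|\nabla Q\|\le r/2$, and $0\le Q\le rD\sqrt I/4$. In particular, $\|\nabla P_i\|\le2\ell$ and $\nabla P_i$ is $2\ell$-Lipschitz. By Lemma 2, for $C_1$ large,
$$(1+R+G/\sqrt\kappa)\|v\|\le rI/2.\tag{11}$$

*1) The bound on $\chi$.* For $x'\in S$ and $d=x'-x$, (7) with $y=x$ gives $0\le\nabla P^Td+2\ell\|d\|^2+\eta$. Hence
$$-\nabla L^Td-4\ell\|d\|^2\le\eta+\nabla Q^Td-2\ell\|d\|^2\le\eta+\frac{\|\nabla Q\|^2}{8\ell}.$$
This proves the stated bound. In particular, $\chi\le r$.

*2) The regularity assumption applies.* Use (7) with $x'=y=x^\circ$, average over $\pi$, and apply (6). Since $\lambda^Tc(x^\circ)\le0$ and the oscillation of $f$ is at most $GDI$,
$$R\operatorname{dist}(\bar c,K)\le\lambda^T\bar c+\eta\le GDI+Q(x^\circ)+2\eta\le(GD+1)I.$$
Thus $\operatorname{dist}(\bar c,K)\le rI/2$. Also, (6) with $\lambda'=0$ gives $\lambda^T\bar c\ge-\eta$. Together with (11), these inequalities prove (1). For a global certificate, $L(x,\lambda)\le q(\lambda)+\max_SQ+\eta$, which gives (2). In either case, (3) holds.

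Let $\mathcal A=\mathcal A(x)$. By (1), it contains all equality indices. A subscript $\mathcal A$ or $\mathcal A^c$ means that the other coordinates are set to zero. By (11), and by (6) with $\lambda'=\lambda_{\mathcal A}$,
$$\langle\bar c\rangle_j\le-rI/2\quad(j\notin\mathcal A),\qquad\sum_{j\notin\mathcal A}\langle\lambda\rangle_j|\langle\bar c\rangle_j|\le\eta.\tag{12}$$

*3) Moves along the subspaces.* Let $\mathcal T=\prod_i\mathcal T_i$, with projector $\Pi$. Let $A=\nabla c(x)^T$, so that $\|A\|\le G\sqrt I$. For $d\in\mathcal T$, let $x(d)$ be a nearest point of $S$ to $x+d$. Its $i$-th block is within $\min\{M\|d_i\|^2,\|d_i\|\}$ of $x_i+d_i$. Blockwise Taylor estimates give
$$\|x(d)-x\|\le2\|d\|,\qquad\|c(x(d))-c(x)-Ad\|\le G(M+2)\|d\|^2,\tag{13}$$
$$|P(x(d),\lambda)-P(x,\lambda)-\nabla P^Td|\le2\ell(M+2)\|d\|^2.$$
Applying (7) with $y=x$ and $x'=x(\pm d)$, we obtain $|\nabla P^Td|\le\eta+2\ell(M+4)\|d\|^2$ for all $d\in\mathcal T$. Consequently,
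$$\|\Pi\nabla P\|^2\le8\ell(M+4)\eta,\qquad P(x(d),\lambda)\le P(x,\lambda)+\eta+(4M+12)\ell\|d\|^2.\tag{14}$$

*4) The bounds on $\lambda$ and $\omega$.* By (12), $\|\lambda_{\mathcal A^c}\|\le2\eta/(rI)\le1$. By (3) and (14), for $C_1$ large,
$$\sqrt{\kappa I}\,\|\lambda_{\mathcal A}\|\le\|\Pi\nabla P\|+\|\nabla Q\|+\|\nabla f\|+\|A\|\|\lambda_{\mathcal A^c}\|\le(G+1)\sqrt I.$$
Hence $\|\lambda\|\le R-1$.

Put $b=\operatorname{Proj}_{K^\circ}(\lambda+\bar c)-\lambda$. The projection inequality gives $\|b\|^2\le b^T\bar c$. The point $\lambda+b/\max\{1,\|b\|\}$ lies in $\Lambda$, so (6) and $\eta<1$ give $\|b\|\le\sqrt\eta$. Nonexpansiveness of the projection yields $\omega\le\sqrt\eta+\|v\|$.

*5) The corrected point.* By (3), there is $d\in\mathcal T$ with $(Ad)_{\mathcal A}=-v_{\mathcal A}$ and $\|d\|^2\le\|v\|^2/(\kappa I)$. The vector $w\triangleq v+Ad$ is supported on $\mathcal A^c$, and $\|w\|\le rI/2$ by (11). For $\lambda'\in\Lambda$, (6) and (12) give
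$$(\lambda'-\lambda)^T(\bar c+w)=(\lambda'_{\mathcal A}-\lambda)^T\bar c+(\lambda'_{\mathcal A^c})^T(\bar c+w)-\lambda^Tw\le\eta+0+\eta.$$
Set $x^+=x(d)$. Since $c(x)+Ad=\bar c+w$, (13) implies
$$(\lambda'-\lambda)^Tc(x^+)\le2\eta+(2M+4)\ell\|d\|^2.$$
Add this inequality, the second inequality in (14), and $2\ell\|x^+-x\|^2\le8\ell\|d\|^2$. The total coefficient of $\|d\|^2$ is $6(M+4)\ell$, which proves (8). ∎

### C. Proof of Theorem 1

In this appendix and the next, $P_k\triangleq L+Q_k$ and $E_k\triangleq P_k(z^{k+1},\lambda^k)$. The sequence $E_k$ is bounded.

Suppose first that $s_k\to0$, and let $(z^{k+1},\lambda^k)\to(\bar z,\bar\lambda)$ along a subsequence. The rounding errors are at most $Gs_k$, so (7) and (6) give, in the limit,
$$\bar z\in\arg\min_S\big\{L(\cdot,\bar\lambda)+(\ell+\rho/2)\|\cdot-\bar z\|^2\big\},\qquad\bar\lambda\in\arg\max_{\lambda\in\Lambda}\lambda^Tc(\bar z).\tag{15}$$
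By Assumption 1.3, the first relation provides multipliers for the constraints $g_i\preceq0$. If $\|\bar\lambda\|<R$, the second gives $c(\bar z)\in K$ and $\bar\lambda^Tc(\bar z)=0$, so $\bar z$ is stationary. It therefore suffices to prove $\sum_ks_k^2<\infty$ and $\|\bar\lambda\|<R$.

*1) Proof of Theorem 1.1.* The following estimate holds for any $\rho\in[\rho_{\min},\rho_{\max}]$. Apply Lemma 3.2 to certificate $k$ at $z^{k+1}$, obtaining $x^+$. Use (7) for certificate $k+1$ with $y=z^{k+1}$ and $x'=x^+$. Since $\|x^+-z^k\|^2\ge s_k^2/2-\|x^+-z^{k+1}\|^2$,
$$\begin{aligned}E_{k+1}&\le P_{k+1}(x^+,\lambda^{k+1})+\ell\|x^+-z^{k+1}\|^2+\eta_k\\&\le P_k(x^+,\lambda^{k+1})-\tfrac\rho4s_k^2+(\ell+\rho)\|x^+-z^{k+1}\|^2+\eta_k\\&\le E_k-\Big(\frac\rho4-\frac{C_0G^2}I\Big)s_k^2+4\eta_k.\end{aligned}$$
Thus
$$E_{k+1}\le E_k-\frac\rho8s_k^2+4\eta_k.\tag{16}$$
Summation gives $\sum_ks_k^2<\infty$, and Lemma 3.1 gives $\|\bar\lambda\|\le R-1$.

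For the dual start with a global solver, let $\lambda$ be the multiplier of the initial certificate, and apply (8) at $z^0$. Since $L(z^0,\lambda)\le q^*+\eta_0$ and $\|v(z^0)\|^2\le mG^2$,
$$E_0\le P_0(x^+,\lambda^0)+\eta_0\le q^*+C_0G^2m/I+5\eta_0.\tag{17}$$
Along the subsequence, $E_k\to f(\bar z)$. So (16) and (17) give the objective bound.

*2) Proof of Theorem 1.2.* Here $C$ denotes constants that may depend on the problem and on $R$, but not on $k$ or $\rho\ge\ell$.

By (7) with $x'=y=z^k$, the support of $\pi^k$ lies within $C/\sqrt\rho$ of $z^k$. Take $x,\tilde x$ in this support, ordered so that $P_k(x,\lambda^k)\ge P_k(\tilde x,\lambda^k)$, and put $\sigma=\|x-\tilde x\|$. Their midpoint $u$ violates the constraints $g_i\preceq0$ by at most $C\sigma^2$. By Robinson's bound, a nearest point $x'\in S$ to $u$ satisfies $\|x'-u\|\le\min\{C\sigma^2,\sigma/2\}$.

On the segment $[u,x']$ we have $\|\nabla P_k\|\le C\sqrt\rho$. Also, $P_k(\cdot,\lambda^k)$ is $(\rho-\ell)$-strongly convex on $\prod_iX_i$. Hence (7) with $y=x$ gives
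$$P_k(x,\lambda^k)\le P_k(x',\lambda^k)+\ell\sigma^2+\eta_k\le P_k(x,\lambda^k)-\Big(\frac{\rho-\ell}8-C\sqrt\rho-\ell\Big)\sigma^2+\eta_k.$$
For $\rho\ge\rho_0(R)$, this implies $\sigma\le\sqrt{\eta_k}/(2RG\sqrt I)$. Since $c$ is $G\sqrt I$-Lipschitz, $2R\|v\|\le\sqrt{\eta_k}$ on the support.

Now use (7) for certificate $k+1$ with $x'=y=z^{k+1}$, and (6) for certificate $k$:
$$E_{k+1}\le E_k-\tfrac\rho2s_k^2+(\lambda^{k+1}-\lambda^k)^Tc(z^{k+1})+\eta_k\le E_k-\tfrac\rho2s_k^2+3\sqrt{\eta_k}.$$
Thus $\sum_ks_k^2<\infty$. Since $E_0\le f(x^\circ)+1$, every limit pair satisfies (15) and
$$f(\bar z)+R\operatorname{dist}(c(\bar z),K)\le f(x^\circ)+6.$$

Suppose such pairs with $\|\bar\lambda\|=R$ existed for a sequence $R\to\infty$. By the last inequality, a subsequence of the points $\bar z$ would converge to a feasible point. Divide the optimality conditions of the first problem in (15) by the norm of all the multipliers, and pass to a further subsequence. The limit is a nonzero solution of the system in Definition 1 with $\mu_0=0$. Complementarity is preserved because, by (15), an inequality coordinate with $\langle\bar\lambda\rangle_j>0$ has $\langle c(\bar z)\rangle_j\ge0$. This contradicts regularity. Hence $\|\bar\lambda\|<R$ for all $R\ge R_0$. ∎

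### D. Proof of Theorem 2

*1) Proof of Theorem 2.1.* Replacing $\varepsilon$ by $\hat\varepsilon$ changes (9) by at most a constant factor, so assume $\varepsilon\le\sqrt m/I$. Put $\eta=\varepsilon^2/I^2$ and $a=\varepsilon/(8\rho)$.

Let $\lambda^*$ maximize $q$ on $\Lambda$. The certificates are global, so
$$E_k\ge\mathbb E_{\pi^k}P_k(x,\lambda^k)-\eta\ge\mathbb E_{\pi^k}P_k(x,\lambda^*)-2\eta\ge q^*-2\eta.$$
While $s_k>a$, (16) lowers $E_k$ by at least $\rho a^2/16$. By (17), the stopping index satisfies
$$k\le\frac{16(C_0G^2m/I+7\eta)}{\rho a^2}=O\Big(\frac m{I^2\varepsilon^2}\Big),$$
and $E_k\le E_0$.

In the finishing phase, $J=O(\log I)$. For $C_1$ large, $J\ge1$ and $(J+1)\rho\le\rho_{\max}$, so Lemma 3 applies throughout. Regard certificate $k$ as certificate $j=0$ of this phase, with $Q^0=Q_k$ and $\nu^0=\lambda^k$. Put
$$P^j\triangleq L+Q^j,\qquad V_j\triangleq\min_SP^j(\cdot,\nu^j),\qquad a_j\triangleq2^{-j}a,$$
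and let $v^j$ be the rounding error of $y^{j+1}$. We claim that
$$\|y^{j+1}-y^j\|\le a_j,\qquad\|v^j\|\le Ga_j,\qquad j=0,\dots,J.\tag{18}$$

For $j=0$, this follows from the stopping rule and Lemma 2. Assume it for $j-1$. Apply (8) to certificate $j-1$ at $y^j$:
$$V_j\le P^{j-1}(x^+,\nu^j)+\tfrac\rho2\|x^+-y^j\|^2\le V_{j-1}+\tfrac\rho{32}a_{j-1}^2+4\eta.\tag{19}$$
In the other direction, put $\sigma_j^2\triangleq\mathbb E_{\tilde\pi^j}\|x-y^j\|^2$. Globality and (6) give
$$V_j\ge\mathbb E_{\tilde\pi^j}P^j(x,\nu^{j-1})-2\eta\ge V_{j-1}+\tfrac\rho2\sigma_j^2-2\eta.$$
Therefore $\sigma_j^2\le a_{j-1}^2/16+12\eta/\rho$. The choice of $J$ gives $a_{j-1}>\varepsilon/(2G)$, and hence $12\eta/\rho\le a_{j-1}^2/16$. So $2\sigma_j^2\le a_j^2$, and Lemma 2 with $\theta=+1$ proves (18).

It follows that
$$\|\nabla Q^J(y^{J+1})\|\le\rho\sum_{l=0}^J\|y^{J+1}-y^l\|\le\rho\sum_{l=0}^J2a_l\le4\rho a=\frac\varepsilon2,$$
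and $\|v^J\|\le Ga_J\le\varepsilon/2$. Lemma 3.1 now gives $\chi\le\varepsilon$ and $\omega\le\varepsilon$.

For the objective value, (6) gives $(\nu^J)^Tc(y^{J+1})\ge-\eta-R\varepsilon/2$. Using (19) and $V_0\le E_k\le E_0$,
$$f(y^{J+1})\le V_J+2\eta+R\varepsilon/2\le E_0+\rho a^2/24+(4J+2)\eta+R\varepsilon/2.$$
Since $\rho a^2=O(I\varepsilon^2)=O(m/I)$, (17) bounds the right side by $q^*+O(m/I)$.

Finally, $k+J+2$ certificates are computed. By Lemma 1, each takes $O(m\log(I/\varepsilon))$ rounds. This proves (9).

*2) Proof of Theorem 2.2.* If $s_k\le\sqrt I\varepsilon/(2G)$, then $\rho s_k\le\varepsilon/4$, and Lemmas 2 and 3.1 show that $(z^{k+1},\lambda^k)$ is $\varepsilon$-stationary. Otherwise, (16) lowers $E_k$ by $\Omega(\sqrt I\varepsilon^2)$. All $E_k$ lie in an interval of length $O(I)$, so the first case occurs within $O(\sqrt I/\varepsilon^2)$ iterations. Lemma 1 completes the proof. ∎

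### E. Proof of Theorem 3

All instances have the form of Example 2.

*1) A chain function.* Let $\phi:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\psi(y)=4+2\arctan y$. Then $\psi>0$, $\psi'>0$, and $\psi'\ge1$ on $[-1,1]$. For $1\le k\le T$, define
$$\Psi_k(y)=-\sum_{j=1}^k\phi(y_{j-1})\psi(y_j),\qquad y\in\mathbb R^T,\quad y_0\triangleq1.$$
Its Hessian is tridiagonal with bounded entries. Hence there is an absolute $\beta\ge1$ such that
$$-\beta T\le\Psi_k\le0,\qquad-\beta\le\partial_j\Psi_k\le0,\qquad\|\nabla^2\Psi_k\|\le\beta.$$

Let $U=[u_1,\dots,u_T]$ have orthonormal columns in $\mathbb R^{3T}$, and put $h=1/(8\beta\sqrt T)$. On the unit ball $\mathcal B$, define
$$H_k(w)=h^2\Psi_k(y)+\tfrac14\|w\|^2-1,\qquad y=U^Tw/h,\qquad H\triangleq H_T.$$
Then $-2\le H_k\le-3/4$, $\|\nabla H_k-w/2\|\le1/8$, and $\|\nabla^2H_k\|\le2\beta$. We need two further properties.

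(a) If $y_j<1/2$ for all $j\ge k$, then $H=H_k$ near $w$. The function $H_k$ depends only on $u_1,\dots,u_k$.

(b) If $u_T^Tw=0$, there is a unit vector $d$ with $w+d/2\in\mathcal B$ and $d^T\nabla H(w)\le-h/2$.

Property (a) follows from the definition of $\phi$. For (b), if $\|w\|\ge1/2$, take $d=-w/\|w\|$, which gives $d^T\nabla H\le-1/8$. Otherwise take $d=u_j$, where $j$ is the first index with $y_j<1$. Then $\phi(y_{j-1})=1$, and
$$u_j^T\nabla H\le h\big(-\psi'(y_j)+y_j/2\big)\le-h/2.$$

*2) Proof of Theorem 3.1.* Take $p=m$ and $\alpha=1/(100\beta)$. Each block $i\le m$ has its own matrix $U$ and the data
$$x_i=(t,w)\in[-1,1]\times\mathcal B,\qquad c_i=te_i,\qquad f_i=\frac1N\Big(-\frac{t^2}2+F(t,w)\Big),$$
where $F(t,w)=\alpha(1-t^2)H(w)$ and $e_i$ is the $i$-th coordinate vector of $\mathbb R^m$. These data satisfy the bounds of Example 2.

Consider a query in which the $w$-parts of the center and of the evaluation point are orthogonal to $u_k,\dots,u_T$. We show that it can be answered using only $u_1,\dots,u_k$. For the evaluation point, this follows from (a). Let $\zeta$ be the $w$-part of the center.

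If $N\rho\le1/2$, the second derivative in $t$ of $N$ times the subproblem objective is at most $-1+4\alpha+1/2<0$. All minimizers therefore have $t=\pm1$, where $F=0$. Return one with $w=\operatorname{Proj}_{\mathcal B}\zeta$. This point does not depend on $U$, and (a) applies at it.

If $N\rho>1/2$, the subproblem is strongly convex in $w$ for each fixed $t$, with either $H$ or $H_k$. The minimizer for $H_k$ satisfies, for some $\nu\ge0$,
$$\alpha(1-t^2)\big(hU\nabla\Psi_k(y)+w/2\big)+N\rho(w-\zeta)+\nu w=0.$$
Taking the inner product with $u_j$, $j\ge k$, gives $|y_j|\le2\alpha\beta<1/2$. By (a), this point is also the minimizer for $H$, with the same value and derivatives. This holds for every $t$, so the query can be answered with $H_k$ in place of $H$.

Now consider an algorithm that uses $T-1$ rounds, and treat its output as a query in round $T$. In round $k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $w$-parts of all vectors submitted to that block so far. There are at most $3k-1$ such conditions, so this is possible. All answers are consistent with the final instance. The output has $u_T^Tw=0$ in each of the first $m$ blocks.

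At the output, each of these blocks has a unit direction $d$, feasible for steps up to $1/2$, with $d^T\nabla F\le-\alpha h/4$. If $|t|\ge1/2$, move $t$ toward zero, which gives derivative $2\alpha|t|H\le-3\alpha/4$. If $|t|<1/2$, use (b).

Put $\gamma=\alpha h/(4N)$ and $\Delta_i=\langle\lambda\rangle_i-t_i/N$. Then $\nabla L_i=\nabla F/N+(\Delta_i,0)$. A step of length $[\gamma-|\Delta_i|]_+/(8\ell)$ along $d$ shows that $\chi_i\ge\gamma-|\Delta_i|$. If the output is $\varepsilon$-stationary, (10) gives $\|\Delta\|\le\varepsilon$, and so
$$\frac{\alpha\sqrt m}{32\beta N\sqrt T}=\sqrt m\,\gamma\le\chi+\|\Delta\|\le2\varepsilon.$$
Hence $T\ge c_0m/(I\varepsilon)^2$.

*3) Proof of Theorem 3.2.* Take $p=\lfloor I/10\rfloor$. For $i\le p$, let $X_i=\mathcal B$, $f_i=\alpha H$, and $c_i=0$. For $\rho\ge1$, the strongly convex case above applies, with $t=0$ and with $\rho$ in place of $N\rho$. After $T-1$ rounds, (b) gives $\chi_i\ge\alpha h/2$ in each of these blocks. Thus $\varepsilon\ge\sqrt p\,\alpha h/2$, and $T\ge c_0I/\varepsilon^2$.

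*4) Proof of Theorem 3.3.* Take $m=p=1$, with $x_1=t\in[-1,1]$, $c_1=t$, and $f_1=-t^2/(4N)$. At a stationary point, (10) with $\varepsilon=0$ gives $\lambda=t/N$. Then $\nabla L_1=t/(2N)$, and stationarity on $[-1,1]$ forces $t=0$. Hence $(x,\lambda)=(0,0)$ is the only stationary pair.

For $\rho<1/(2I)$, the first subproblem is strictly concave, so its local minimizers are endpoints.

The subproblem Hessians of DD-A are $-1/(2N)$ and $1$, so they are invertible. The neighborhoods in [1, Theorem 4] are constructed inside the interiors of the sets $X_i$. There, the stationary responses are $t=2N\lambda$ and $x_i=-\lambda$ for $i>1$, which gives $c(x)=N\lambda$. With parameter $\tau>0$ and step sizes $\gamma_k$, DD-A thus performs
$$\lambda^{k+1}=(1+\gamma_kN/\tau)\lambda^k.$$
Its step sizes satisfy $\sum_k\gamma_k=\infty$. If $\lambda^0\ne0$, this recursion is unbounded, so the responses cannot remain in those neighborhoods. ∎
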